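# Sharp Coverage Bounds for Location–Scale Calibration of Log-Concave Generalized Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Location–scale calibration gives generalized posterior draws the center and sandwich covariance of a penalized estimator. Tamano and Tomo (2025) proved that the resulting intervals have nominal limiting coverage for learning rates in a fixed compact interval. We determine what remains when every positive rate is allowed. We consider convex criteria with log-concave prior factors in fixed dimension, an asymptotically normal center with a consistent covariance estimate, exact posterior moments, and equal-tailed intervals of nominal level at least 95%.

A single smooth problem produces every isotropic log-concave law as a limit of its calibrated posteriors. Nevertheless, the worst limiting coverage of a 95% interval is an explicit constant, about 67.0%, when the rate is selected from the data. For deterministic rates, under a local quadratic approximation and a uniform law of large numbers, it is about 83.1%. Asymmetric Laplace limits attain both values. In the deterministic case, a uniformly random matrix square root changes the worst case to approximately $0.95-0.048/p$ in large dimension $p$, and no rule for choosing the root improves the coefficient of $1/p$.

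*Keywords: Coverage; Generalized Bayes; Learning rate; Log-concave distribution; Open-faced sandwich; Random rotation.*

## 1 Introduction

A generalized posterior weights parameter values by an exponentiated loss, with a learning rate $\eta$ setting the strength of the weighting (Bissiri et al., 2016). Its spread need not reflect sampling variability. The open-faced sandwich adjustment of Shaby (2014) corrects the spread by a linear map of the draws. Tamano and Tomo (2025) added a correction of the center and proved that the calibrated posterior has one Gaussian limit for all $\eta$ in a fixed interval $[\eta_L,\eta_U]$. Their procedure estimates the map from the draws, so it can be run at any rate. It is natural to ask how much of the guarantee survives without the interval.

The closest results concern the range of the Gaussian approximation. Ray et al. (2026) prove a Bernstein–von Mises theorem for power posteriors with random vanishing rates much larger than $1/n$. They show that this restriction is necessary, and they observe that data-driven tuning can violate it. Failure of the Gaussian approximation does not determine coverage after calibration, because the first two moments are still corrected. Lower bounds on the coverage of non-Gaussian credible intervals are known in other settings, notably for constrained parameters (Marchand and Strawderman, 2006). We know of no such bound for calibrated posteriors.

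In this paper, we find the worst limiting coverage over all learning rates for convex criteria, at nominal levels of at least 95% and under the assumptions of Section 2. First, we construct one smooth problem whose calibrated posteriors approach every isotropic log-concave law. Second, we solve an extremal problem for two quantiles of a log-concave law with given mean and variance. This gives sharp coverage bounds for data-selected and for deterministic rates. Third, we show that the choice of matrix square root, which has no first-order effect on $[\eta_L,\eta_U]$, changes the worst case substantially. For deterministic rates, a random root is optimal to order $1/p$.

## 2 Problem setup

We use the framework of Tamano and Tomo (2025), with parameter space $\mathbb R^p$ and $p$ fixed. Let $G_n=\bar M_n+\lambda_n\rho$ be the normalized penalized loss, $s_n\to\infty$ the effective scale, and $\theta^\lambda$ the penalized population target. For a fixed prior factor $e^r$, the generalized posterior is
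$$
\Pi_n^\eta(d\theta)\propto\exp\{-\eta s_nG_n(\theta)+r(\theta)\}\,d\theta,\qquad \eta>0 .
$$

For a law $P$ with mean $m$ and covariance $\Sigma\succ0$, let $\mathsf S(P)$ be the law of $\Sigma^{-1/2}(X-m)$, where $X\sim P$ and the root is symmetric. Given a data-measurable center $\tilde\theta_n$ and covariance estimate $\hat V_n$, and an orthogonal matrix $O$, a calibrated draw is
$$
\theta_{\rm calib}=\tilde\theta_n+s_n^{-1/2}\hat V_n^{1/2}O\xi,\qquad \xi\sim\mathsf S(\Pi_n^{\eta_n}). \tag{2.1}
$$
With $O=I_p$, this is equation (4.3) of Tamano and Tomo (2025) without Monte Carlo error. As in their Remark 4.5, varying $O$ gives every affine map that produces the required mean and covariance.

Fix $0<\alpha\le0.05$ throughout, and put $t=\alpha/2$. Let $g:\mathbb R^p\to\mathbb R$ be measurable and $C^1$ near $\theta^\lambda$, with $\nabla g(\theta^\lambda)\ne0$. Let $\mathcal I_n$ be the interval between the $t$- and $(1-t)$-quantiles of $g(\theta_{\rm calib})$, conditionally on the data and $O$. Its coverage is
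$$
C_n=P^\ast\{g(\theta^\lambda)\in\mathcal I_n\},
$$
where the probability includes any randomness in $O$. A data-selected rate is any positive measurable function of the data.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The class $\mathcal L_p$ consists of the isotropic log-concave laws on $\mathbb R^p$, that is, those with mean zero and identity covariance.

**Assumption 2.1 (Convexity and sampling law).**

(i) The criterion $G_n$ is finite and convex, and $r$ is finite, concave and bounded above. With probability tending to one, $\Pi_n^\eta$ is proper for every $\eta>0$.

(ii) For some $V\succ0$, $\sqrt{s_n}(\tilde\theta_n-\theta^\lambda)\to_d N(0,V)$ and $\hat V_n\to_pV$.

Proposition 3.1 and Lemma C.3 of Tamano and Tomo (2025) give conditions for (ii). For deterministic rates we also use the following assumption, which makes the limiting shape of the posterior nonrandom.

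**Assumption 2.2 (Stable criterion).**

(i) With probability tending to one, $G_n$ has a minimizer $\check\theta_n$, and $\check\theta_n\to_p\theta^\lambda$. For some $J\succ0$ and every $\delta_n\downarrow0$,
$$
\sup_{0<\|h\|\le\delta_n}\frac{|G_n(\check\theta_n+h)-G_n(\check\theta_n)-h^\top Jh/2|}{\|h\|^2}\to_p0 .
$$

(ii) There is a nonrandom finite coercive convex function $G\ge0$ with $G(\theta^\lambda)=0$ such that
$$
\sup_\theta\frac{|G_n(\theta)-G_n(\theta^\lambda)-G(\theta)|}{1+G(\theta)}\to_p0 .
$$

For convex criteria, (i) follows by Taylor's theorem from Assumption 2.1 of Tamano and Tomo (2025). For their ridge-penalized Huber regression it follows from the bounds in their Section E. Condition (ii) also holds in that model: convergence is uniform on compact sets by convexity, the loss has an $O_p(1)$ Lipschitz constant, and $G$ grows quadratically.

## 3 Main results

This section identifies the possible limits of the calibrated posterior and then minimizes coverage over them. The proofs are in Sections A–C of the supplement.

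**Proposition 3.1 (Possible limits).** *Let Assumptions 2.1 and 2.2 hold.*

*(i) If a data-selected rate satisfies $s_n\eta_n\to_p\infty$, then $\|\mathsf S(\Pi_n^{\eta_n})-N(0,I_p)\|_{\rm TV}\to_p0$.*

*(ii) If $\eta_n$ is deterministic, every subsequence has a further subsequence along which $\|\mathsf S(\Pi_n^{\eta_n})-\nu\|_{\rm TV}\to_p0$ for some nonrandom $\nu\in\mathcal L_p$.*

Part (i) is a version for convex criteria of the result of Ray et al. (2026). The next proposition shows that (ii) cannot be strengthened, even for one fixed problem. Its construction separates scales in the manner of Doeblin's universal laws (Feller, 1971, Section XVII.9).

**Proposition 3.2 (A universal example).** *Let $y_1,\dots,y_n$ be independent $N(0,I_p)$ vectors. Use the loss $\|y_i-\theta\|^2/2$, with $s_n=n$, $\lambda_n=1$, $r=0$, $\tilde\theta_n=\bar y$ and $\hat V_n=I_p$. There is a $C^\infty$ convex penalty $\rho\ge0$, vanishing on the unit ball, with the following properties. Assumptions 2.1 and 2.2 hold with $\theta^\lambda=0$, and for every $\nu\in\mathcal L_p$ there are deterministic rates such that*
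$$
\|\mathsf S(\Pi_n^{\eta_n})-\nu\|_{\rm TV}\to_p0 .
$$

Coverage therefore leads to a problem about $\mathcal L_1$. For $P\in\mathcal L_1$ with quantile function $Q$, put
$$
a(P)=-Q(t),\qquad b(P)=Q(1-t),\qquad \mathcal C(P)=\Phi\{b(P)\}-\Phi\{-a(P)\}.
$$
Let $E,E'$ be independent standard exponential variables. For $t/(1-t)\le\varepsilon\le1$, the standardized law of the asymmetric Laplace variable $E-\varepsilon E'$ has $a$ and $b$ equal to
$$
a_\varepsilon=\frac{1-\varepsilon+\varepsilon\log\dfrac{\varepsilon}{t(1+\varepsilon)}}{\sqrt{1+\varepsilon^2}},\qquad
b_\varepsilon=\frac{\varepsilon-1-\log\{t(1+\varepsilon)\}}{\sqrt{1+\varepsilon^2}} .
$$
With minima taken over this range of $\varepsilon$, define
$$
a^\ast=\min_\varepsilon a_\varepsilon,\qquad c^\ast=\min_\varepsilon\{\Phi(b_\varepsilon)-\Phi(-a_\varepsilon)\}. \tag{3.1}
$$

**Theorem 3.3 (Extremal quantiles).** *For $0<\alpha\le0.05$,*
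$$
\min_{P\in\mathcal L_1}a(P)=\min_{P\in\mathcal L_1}b(P)=a^\ast,\qquad \min_{P\in\mathcal L_1}\mathcal C(P)=c^\ast .
$$

Bounds on one tail probability under moment and hazard-rate constraints go back to Barlow and Marshall (1964). Our proof uses the cone of quantile functions with increasing hazard rate, a standard device in that literature (see Rychlik, 2001). Two-sided exponential laws also arise as extremizers in the moment inequalities of Melbourne et al. (2025). The difficulty here is that the two quantiles compete. At the 95% level, the uniform law gives a shorter interval than the extremal law, but higher coverage.

The first assertion has a finite-sample consequence. Whenever the posterior is proper and log-concave, the calibrated interval for $h^\top\theta$ contains
$$
h^\top\tilde\theta_n\pm a^\ast(h^\top\hat V_nh/s_n)^{1/2},
$$
whatever the sample size, dimension and learning rate. The asymptotic consequence is our main result.

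**Theorem 3.4 (Sharp coverage bounds).** *Let $0<\alpha\le0.05$, and let $O$ be a fixed orthogonal matrix.*

*(i) Under Assumption 2.1, every sequence of data-selected rates satisfies $\liminf_nC_n\ge2\Phi(a^\ast)-1$.*

*(ii) Under Assumptions 2.1 and 2.2, every sequence of deterministic rates satisfies $\liminf_nC_n\ge c^\ast$.*

*(iii) For every $p$, $g$ and $O$, each bound is attained as a limit in the example of Proposition 3.2, by rates of the corresponding kind.*

Evaluating the one-dimensional minima in (3.1) gives the following rounded values.

| Nominal level | $a^\ast$ | Deterministic rates | Data-selected rates |
|---|---|---|---|
| 0.95 | 0.974 | 0.831 | 0.670 |
| 0.99 | 0.995 | 0.840 | 0.680 |

Taking $\varepsilon=t/(1-t)$ shows that $a^\ast<1$ and $c^\ast<\Phi(1)\approx0.841$. Raising the nominal level therefore cannot secure even 85% coverage.

## 4 Choice of the matrix square root

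This section asks whether the freedom to choose $O$ in (2.1) can remove the loss in Theorem 3.4. Most one-dimensional projections of a high-dimensional isotropic log-concave law are nearly Gaussian (Sudakov, 1978; Klartag, 2007). This suggests drawing one matrix $O$ from the Haar measure, independently of the data, and applying it to all draws. We call this the Haar root.

Put $z=\Phi^{-1}(1-t)$, which exceeds $\sqrt3$, and let
$$
k_\alpha=\tfrac12\,z(z^2-3)\varphi(z),\qquad\text{so that } k_{0.05}\approx0.048 .
$$

**Theorem 4.1 (Optimal choice of root).** *Let $0<\alpha\le0.05$. There are a sequence $\zeta_p\to0$ and a constant $K$, depending only on $\alpha$, such that the following statements hold for every $p\ge2$.*

*(i) In the example of Proposition 3.2, there are deterministic rates for which every rule for choosing $O$ gives*
$$
\lim_nC_n\le1-\alpha-(k_\alpha-\zeta_p)/p .
$$
*The rule may be randomized and may depend on the data and on $g$.*

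*(ii) Under Assumptions 2.1 and 2.2, the Haar root and any deterministic rates give*
$$
\liminf_nC_n\ge1-\alpha-(k_\alpha+\zeta_p)/p .
$$

*(iii) Under Assumption 2.1, the Haar root and any data-selected rates give*
$$
\limsup_n|C_n-(1-\alpha)|\le K(\log p)^3/p .
$$

Thus, over deterministic rates, the smallest achievable worst-case undercoverage is $k_\alpha/p+o(1/p)$. The symmetric root loses about 11.9 percentage points at the 95% level in every dimension. The limit used in (i) is the uniform law on a ball, which no rotation changes.

## 5 Illustration

The bound $c^\ast$ does not require the special penalty of Proposition 3.2. In the two scalar examples below, the convex negative log-densities converge pointwise to a coercive limit. The laws therefore converge in total variation, and Lemmas A.1 and C.1 give the coverage.

### 5.1 Logistic model for a rare event

Let $y_i$ be independent Bernoulli variables with mean $\pi\in(0,1/2)$. Use the loss $\log(1+e^\theta)-y_i\theta$ with no penalty and a flat prior, and center at the maximum likelihood estimator. Suppose that $\tau_n=n\eta_n\to0$. The posterior density of $x=\tau_n\theta$ is proportional to
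$$
\exp\{\bar yx-\tau_n\log(1+e^{x/\tau_n})\}\longrightarrow\exp(\pi x-x_+).
$$
The limit is the law of $-(E-\varepsilon E')/\pi$, with $\varepsilon=\pi/(1-\pi)$. Hence the limiting coverage is exactly $c^\ast$ when $\varepsilon$ attains the second minimum in (3.1). At the 95% level this occurs at $\pi\approx0.026$, and the interval extends about $2.69$ standard errors below the estimate and $0.97$ above it.

### 5.2 Ridge-penalized Huber loss

Consider the intercept-only case of the model in Section 5 of Tamano and Tomo (2025), with independent $N(0,1)$ observations and Huber threshold one. Use the penalty $\lambda(\theta-\mu)^2/2$ with $\lambda\mu=h\in(0,1)$. At $\eta_n=\tau/n$, the posterior converges to the density proportional to
$$
\exp[-\tau\{R(\theta)-h\theta+\lambda\theta^2/2\}],
$$
where the expected loss $R(\theta)$ differs from $|\theta|$ by a bounded amount. Let $\lambda\downarrow0$ with $h$ fixed, and then let $\tau\downarrow0$. The law of $\tau\theta$ approaches the density proportional to $e^{hx-|x|}$, which is asymmetric Laplace with $\varepsilon=(1-h)/(1+h)$. Limiting coverage in this family therefore comes arbitrarily close to $c^\ast$.

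## 6 Discussion

Calibration fixes two moments, and convexity limits how far the quantiles can then move. Together they give a coverage guarantee that needs no Gaussian approximation of the posterior. By Proposition 3.1, a loss of coverage under our assumptions requires that $s_n\eta_n$ fail to diverge. The Wald interval built from $\tilde\theta_n$ and $\hat V_n$ is unaffected, so the bounds measure the cost of reading quantiles from the draws.

The Haar root improves the coverage of scalar intervals in large dimension. It does not restore joint Gaussian approximation, because the total-variation distance from $N(0,I_p)$ is invariant under rotations.

We have not treated nominal levels below 95%, nonconvex criteria, or Monte Carlo error. Theorem 4.1 lets $n$ grow before $p$, and it does not identify the best root in a given small dimension.

---

# Supplement

## A Limits of the standardized posterior

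### A.1 Log-concave laws

We use the following standard facts.

- Marginals of log-concave laws are log-concave. On the line, the distribution and survival functions of a log-concave law are log-concave.
- If log-concave densities converge weakly to a law with a density, they converge in total variation and their moments converge (Cule and Samworth, 2010, Proposition 2).
- Fourth moments are bounded on $\mathcal L_1$, and a weak limit of log-concave laws with nonsingular covariance has a log-concave density (Borell, 1974).

It follows that $\mathcal L_p$ is compact in total variation. A log-concave distribution function is strictly increasing on its support, so the map $(P,u)\mapsto Q_P(u)$ is continuous on $\mathcal L_1\times(0,1)$.

**Lemma A.1 (Stability of standardization).** *If $P_n$ and $P_n'$ have log-concave densities on $\mathbb R^p$ and $\|P_n-P_n'\|_{\rm TV}\to0$, then $\|\mathsf S(P_n)-\mathsf S(P_n')\|_{\rm TV}\to0$.*

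*Proof.* Passing to a subsequence, suppose that $\mathsf S(P_n)\to\nu\in\mathcal L_p$. Apply to $P_n'$ the affine map that standardizes $P_n$. The image also converges to $\nu$, so its mean tends to zero and its covariance $\Sigma_n^{-1/2}\Sigma_n'\Sigma_n^{-1/2}$ tends to $I_p$.

The law $\mathsf S(P_n')$ is obtained from this image by centering and multiplying by $D_n=(\Sigma_n')^{-1/2}\Sigma_n^{1/2}$. Since $D_n^\top D_n\to I_p$, every limit point of $D_n$ is orthogonal. A product of two positive definite matrices has positive eigenvalues, so every limit point equals $I_p$. Thus $\mathsf S(P_n')\to\nu$ weakly, and hence in total variation. ∎

### A.2 Proof of Proposition 3.1

Write $\tau_n=s_n\eta_n$. For (i), Assumption 2.2(i) and continuity of $r$ show that the negative log-density of $x=\sqrt{\tau_n}(\theta-\check\theta_n)$, normalized to vanish at zero, converges in probability to $x^\top Jx/2$ uniformly on compact sets. By convexity, it exceeds a fixed positive multiple of $\|x\|$ on $\{\|x\|\ge1\}$ with probability tending to one. Dominated convergence gives a total-variation limit $N(0,J^{-1})$. The map $\mathsf S$ is unchanged by translations and positive dilations, so Lemma A.1 proves (i).

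For (ii), part (i) allows us to assume that $\tau_n$ is bounded. Put $U_\tau=\tau G+\sup r-r\ge0$, and let $\pi_\tau$ have density proportional to $e^{-U_\tau}$. Let $\delta$ be the supremum in Assumption 2.2(ii), and work on the event $\delta<1$. The posterior at rate $\tau/s_n$ is proportional to $e^{-U_\tau-R}$, where $|R|\le\delta(\tau+U_\tau)$.

The number $u_0=U_\tau(\theta^\lambda)$ does not depend on $\tau$, and convexity gives
$$
U_\tau\{\theta^\lambda+(1-\delta)x\}\le(1-\delta)U_\tau(\theta^\lambda+x)+\delta u_0 .
$$
Hence $\int e^{-(1-\delta)U_\tau}\le e^{\delta u_0}(1-\delta)^{-p}\int e^{-U_\tau}$, and
$$
\frac{\int|e^{-U_\tau-R}-e^{-U_\tau}|}{\int e^{-U_\tau}}\le e^{\delta(\tau+u_0)}(1-\delta)^{-p}-1 .
$$
By Lemma A.1, every bounded sequence $\tau_n$ therefore satisfies
$$
\|\mathsf S(\Pi_n^{\tau_n/s_n})-\mathsf S(\pi_{\tau_n})\|_{\rm TV}\to_p0. \tag{A.1}
$$
Compactness of $\mathcal L_p$ completes the proof. ∎

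### A.3 Proof of Proposition 3.2

Consider the coercive $C^\infty$ convex functions $\psi\ge0$ that vanish on the unit ball, and let $P_\psi$ have density proportional to $e^{-\psi}$. We first show that the laws $\mathsf S(P_\psi)$ are dense in $\mathcal L_p$.

Let $\nu\in\mathcal L_p$ have density $e^{-U}$, with $U$ convex and lower semicontinuous. The Lipschitz convex functions
$$
U_m(x)=\inf_y\{U(y)+m\|x-y\|\}
$$
increase to $U$ and, for large $m$, share a lower bound that grows linearly in $\|x\|$. Their laws thus converge to $\nu$. For small $\delta>0$, mollify $(U_m-\min U_m-\delta)_+$ with a kernel of sufficiently small support. The result is smooth and convex, vanishes on a ball, and is uniformly close to $U_m-\min U_m$. A translation and a dilation make it vanish on the unit ball, and Lemma A.1 gives density.

Choose $\psi_k$ so that every $\nu\in\mathcal L_p$ is a subsequential limit of $\mathsf S(P_{\psi_k})$. Choose $M_k\ge2$ with $P_{\psi_k}(\|x\|>M_k)\le1/k$. Put $R_1=1$, $R_{k+1}=M_kR_k$, and
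$$
\rho(\theta)=\sum_{k\ge1}w_k\psi_k(\theta/R_k).
$$
The weights $w_k\ge1$ are chosen successively so that
$$
\frac{\|\theta\|^2}2+\sum_{j<k}w_j\psi_j(\theta/R_j)\le\frac{w_k}k\qquad(\|\theta\|\le R_{k+1}).
$$
The series is locally finite, so $\rho$ is smooth and convex, and it vanishes on the unit ball. With $G(\theta)=\|\theta\|^2/2+\rho(\theta)$, we have $G_n(\theta)-G_n(0)=G(\theta)-\bar y^\top\theta$. Assumptions 2.1 and 2.2 follow.

By construction, $w_k^{-1}G(R_kx)-\psi_k(x)$ is nonnegative everywhere. It is at most $1/k$ on $\{\|x\|\le M_k\}$, because the terms with index above $k$ vanish there. The law of $\theta/R_k$ under $\pi_{1/w_k}$ is therefore within $2/k$ of $P_{\psi_k}$ in total variation.

Given $\nu$, take $k_n\to\infty$ with $\mathsf S(P_{\psi_{k_n}})\to\nu$, and set $\eta_n=1/(nw_{k_n})$. Lemma A.1 and (A.1) give the result. ∎

## B Proof of Theorem 3.3

We first bound $a(P)+b(P)$ from below, which settles the laws whose intervals are not very asymmetric. We then prove a family of linear inequalities that settles the rest.

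### B.1 Quantile densities

For a function $q\ge0$ on $(0,1)$ with $u(1-u)q(u)$ bounded, consider the variable $\int_{1/2}^Uq$, where $U$ is uniform on $(0,1)$. Let $A(q)$ be its mean minus its $t$-quantile, $B(q)$ its $(1-t)$-quantile minus its mean, and $\sigma(q)$ its standard deviation. Fubini's theorem gives
$$
A(q)=\int_0^1(\mathbf 1\{u>t\}-u)q(u)\,du,\qquad B(q)=\int_0^1(u-\mathbf 1\{u>1-t\})q(u)\,du,
$$
$$
\sigma(q)^2=\int_0^1\!\!\int_0^1\{\min(u,u')-uu'\}\,q(u)q(u')\,du\,du' . \tag{B.1}
$$
The last kernel is nonnegative, so $\sigma$ is increasing in $q$. Minkowski's inequality shows that $\sigma$ is subadditive and that $\sigma(q)\le\int\sqrt u\,q(u)\,du$.

If $q=Q'$ for a log-concave law, then $q$ is continuous. Log-concavity of the distribution and survival functions means that
$$
uq(u)\ \text{is nondecreasing},\qquad(1-u)q(u)\ \text{is nonincreasing}. \tag{B.2}
$$
The quantile density of $E-\varepsilon E'$ is $q_\varepsilon(u)=\max\{\varepsilon/u,\,1/(1-u)\}$.

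### B.2 Interval length

**Lemma B.1 (Minimal length).** *If $t\le1/40$ and $P\in\mathcal L_1$, then $a(P)+b(P)\ge3.07$.*

*Proof.* We first show that a log-concave density $f$ on $[-1,1]$ with mean $m$ has variance at most $(1-m^2)/3$. Let $f_\beta\propto e^{\beta x}$ on $[-1,1]$ have the same mean. Unless the densities agree, the set $\{f>f_\beta\}$ is an interval, with endpoints $x_1,x_2$. Integrating $(x-x_1)(x-x_2)(f-f_\beta)\le0$ shows that $f_\beta$ has at least the variance of $f$.

For $\beta=0$, that variance is $1/3$. Otherwise $m=\coth\beta-1/\beta$, and the variance is $1-m^2-2m/\beta$. The required bound is then equivalent to
$$
\beta\sinh\beta\cosh\beta+\beta^2\ge2\sinh^2\beta,
$$
which holds coefficient by coefficient in the power series.

To prove the lemma, it suffices to take $t=1/40$. Shift and rescale $X\sim P$ so that its two quantiles are $\pm1/2$. Let $y$ be its conditional mean on $[-1/2,1/2]$. Its conditional variance there is at most $1/12-y^2/3$.

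Put $h_1=tq(t)$ and $h_2=tq(1-t)$. Applying (B.2) on the two sides of $u=1/2$ gives
$$
1=\int_t^{1-t}q\ge(h_1+h_2)\log20,
$$
so $h_1+h_2\le H:=0.334$. Also by (B.2), the conditional overshoots below $-1/2$ and above $1/2$ are stochastically at most $h_1E$ and $h_2E$. Consequently,
$$
\begin{aligned}
\operatorname{var}X\le\mathbb E(X-y)^2
&\le\frac{19}{20}\Big(\frac1{12}-\frac{y^2}3\Big)+\frac1{40}\Big(\frac12+2y^2+H+2H|y|+2H^2\Big)\\
&\le0.1056+0.0167|y|-\frac4{15}y^2<0.106<3.07^{-2}.
\end{aligned}
$$
This is the assertion. ∎

### B.3 Linear inequalities

Put $\Psi(a,b)=\bar\Phi(a)+\bar\Phi(b)$, which is convex on $[0,\infty)^2$, and let
$$
\mathcal K=\{(a,b):a\ge a^\ast,\ b\ge0,\ \Psi(a,b)\le1-c^\ast\}.
$$
This set contains every $(a_\varepsilon,b_\varepsilon)$. We have $0<a^\ast<1$ and $1-c^\ast>\bar\Phi(1)>0.158$. Hence $\mathcal K$ also contains
$$
(1.12,\,1.95),\qquad(1.11,\,2.10),\qquad(1.03,\,2.72), \tag{B.3}
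$$
at which $\Psi$ is less than $0.157$, $0.152$ and $0.155$, respectively.

**Lemma B.2 (Transfer of linear bounds).** *Let $t\le1/40$, $0\le\gamma\le0.28$ and $c>0$. If $a+\gamma b\ge c$ on $\mathcal K$, then $a(P)+\gamma b(P)\ge c$ for every $P\in\mathcal L_1$.*

*Proof.* The first point in (B.3) gives
$$
c\le1.12+1.95\gamma\le5/3. \tag{B.4}
$$
The functional $L=A+\gamma B-c\sigma$ is concave and positively homogeneous. We must show that $L(q)\ge0$ for the quantile density $q$ of a log-concave law.

*Step 1: reduction to two parameters.* Scale $q$ so that $0.92\,q(0.08)=1$, and put $\varepsilon=tq(t)$. By (B.2),
$$
t/(1-t)\le\varepsilon\le2/23 .
$$
Define $\tilde q=q_\varepsilon$ on $(0,0.08]$ and $\tilde q=q$ on $(0.08,1)$. Again by (B.2), $\tilde q\ge q$ on $(0,t)$ and $\tilde q\le q$ on $(t,0.08)$.

Write $\Delta=\int_t^{0.08}(q-\tilde q)$. The kernel of $A+\gamma B$ is negative on $(0,t)$ and at least $0.92$ on $(t,0.08)$. Monotonicity and subadditivity give $\sigma(q)\le\sigma(\tilde q)+0.3\Delta$. Therefore
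$$
L(q)-L(\tilde q)\ge(0.92-0.3c)\Delta\ge0 .
$$

The function $(1-u)q(u)$ is nonincreasing on $[0.08,1)$ and starts at one. It is thus the survival function of a variable $S$ with values in $[0.08,1]$. With $q_{\varepsilon,x}=q_\varepsilon\mathbf 1_{(0,x)}$, we have $\tilde q=\mathbb E\,q_{\varepsilon,S}$. Minkowski's inequality gives $L(\tilde q)\ge\mathbb E\,L(q_{\varepsilon,S})$. It remains to prove that $L(q_{\varepsilon,x})\ge0$ for $0.08\le x\le1$. The case $x=1$ holds because $(a_\varepsilon,b_\varepsilon)\in\mathcal K$.

For $x<1$, put $T=-\log(1-x)$. Direct integration gives
$$
A(q_{\varepsilon,x})=x-\varepsilon+\varepsilon\log\frac{\varepsilon}{t(1+\varepsilon)}\ge x-0.052+\frac23\varepsilon. \tag{B.5}
$$
The inequality uses $\log y\ge1.72-e^{0.72}/y$ and $te^{0.72}<0.052$, and it also holds at $x=1$. Since $q_\varepsilon\ge q_0$,
$$
B(q_{\varepsilon,x})\ge T-x\qquad(x\le1-t). \tag{B.6}
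$$
Finally, the variance of $\min(E,T)$ is
$$
v(x):=\sigma(q_{0,x})^2=1-2T(1-x)-(1-x)^2=\sum_{k\ge3}\frac{2x^k}{k(k-1)} .
$$
Thus $\sqrt v$ is the $\ell_2$ norm of a sequence of nonnegative convex functions, and is itself convex.

*Step 2: the range $0.08\le x\le0.97$.* We have $q_{\varepsilon,x}\le q_{0,x}+(\varepsilon/u)\mathbf 1_{(0,0.08)}$ and $\mathbb E[\{\log(0.08/U)\}_+^2]=0.16$. Hence $\sigma(q_{\varepsilon,x})\le\sqrt{v(x)}+0.4\varepsilon$. By (B.4)–(B.6),
$$
L(q_{\varepsilon,x})\ge x-0.052+\gamma\ell(x)-c\sqrt{v(x)} \tag{B.7}
$$
for any function $\ell(x)\le T-x$. Take $\ell$ piecewise linear, with the knots and values in the table.

| $x$ | 0.08 | 0.60 | 0.86 | 0.93 | 0.97 |
|---|---|---|---|---|---|
| $\ell(x)$ | 0 | 0 | 1.04 | 1.66 | 2.42 |
| Upper bound on $\sqrt{v(x)}$ | 0.0134 | 0.3271 | 0.6557 | 0.7892 | 0.8881 |
| Lower bound $a$ on $(x-0.052)/\sqrt{v(x)}$ | 2.08 | 1.67 | 1.23 | 1.11 | 1.03 |
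| Lower bound $b$ on $\ell(x)/\sqrt{v(x)}$ | 0 | 0 | 1.58 | 2.10 | 2.72 |

On the first interval, $\ell=0\le T-x$. On the other three, $\ell\le T-x$ follows by checking the endpoints against the tangent bound $T\ge1+\log k-k(1-x)$, with $k=5,10,20$, respectively.

The right side of (B.7) is concave between consecutive knots, so it suffices to check the knots. The first three pairs $(a,b)$ satisfy $a+\gamma b\ge1.12+1.95\gamma$ at $\gamma=0$ and at $\gamma=0.28$. They therefore satisfy $a+\gamma b\ge c$ by (B.4). The last two pairs belong to $\mathcal K$ by (B.3).

*Step 3: the range $0.97<x<1$.* Put $w=1-x=e^{-T}$, so that $w<0.03$ and $T>3.5$. Write $\sigma_x=\sigma(q_{\varepsilon,x})$, $a=A(q_{\varepsilon,x})/\sigma_x$ and $b=B(q_{\varepsilon,x})/\sigma_x$. We show that $(a,b)\in\mathcal K$.

We have $\sigma_x\le\sigma_1=\sqrt{1+\varepsilon^2}\le1.004$, and (B.5) gives $a_\varepsilon\ge0.94$. Since $q_\varepsilon\ge q_0$, formula (B.1) yields
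$$
\sigma_1^2-\sigma_x^2\ge1-v(x)\ge2Tw,
$$
so $\sigma_1-\sigma_x\ge Tw/1.004$. As $A(q_{\varepsilon,x})=a_\varepsilon\sigma_1-w$, it follows that
$$
a-a_\varepsilon=\frac{a_\varepsilon(\sigma_1-\sigma_x)-w}{\sigma_x}\ge2w .
$$
In particular, $a\ge a^\ast$.

If $x\ge1-t$, truncation removes only a part on which the kernel of $B$ is negative. Then $b\ge b_\varepsilon$, and $(a,b)\in\mathcal K$.

If $x<1-t$, (B.6) gives $b\ge(T-1)/1.004\ge0.7T$. Because $\varphi(y)\ge y\bar\Phi(y)$, the function $e^T\bar\Phi(0.7T)$ decreases for $T\ge3.5$. Its value at $3.5$ is less than $0.24$, so $\bar\Phi(b)\le0.24w$. Put $a'=\min(a_\varepsilon,1)$, for which $\bar\Phi(a')\le1-c^\ast$. Then
$$
\bar\Phi(a)\le\bar\Phi(a'+2w)\le1-c^\ast-2w\varphi(1.06)\le1-c^\ast-0.45w .
$$
Adding the two bounds shows that $(a,b)\in\mathcal K$. ∎

### B.4 Completion of the proof

Lemma B.2 with $\gamma=0$ and $c=a^\ast$ gives $a(P)\ge a^\ast$. Reflection gives $b(P)\ge a^\ast$.

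Write $(a,b)=(a(P),b(P))$, and reflect if necessary so that $a\le b$. We must show that $\Psi(a,b)\le1-c^\ast$.

If $a\ge1.12$, Lemma B.1 shows that $(a,b)$ dominates coordinatewise a point of the segment from $(1.12,1.95)$ to $(1.95,1.12)$. Monotonicity and convexity of $\Psi$, together with (B.3), give the bound.

If $a<1.12$, Lemma B.1 gives $b>1.95$, and so
$$
\gamma:=\frac{\varphi(b)}{\varphi(a)}\le\frac{\varphi(1.95)}{\varphi(1.12)}<0.28 .
$$
Suppose that $\delta=\Psi(a,b)-(1-c^\ast)>0$. The tangent inequality for $\Psi$ at $(a,b)$ gives
$$
a'+\gamma b'\ge a+\gamma b+\delta/\varphi(a)\qquad\text{for all }(a',b')\in\mathcal K .
$$
Lemma B.2 transfers this inequality to $(a,b)$ itself, which is a contradiction. Hence $\mathcal C(P)\ge c^\ast$.

The asymmetric Laplace laws in (3.1) and their reflections are log-concave, so all three minima are attained. ∎

## C Proofs of the coverage results

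### C.1 Reduction to a marginal

Put
$$
\sigma_g=\|V^{1/2}\nabla g(\theta^\lambda)\|,\qquad e=\frac{V^{1/2}\nabla g(\theta^\lambda)}{\sigma_g},\qquad Z_n=\frac{\sqrt{s_n}\{g(\theta^\lambda)-g(\tilde\theta_n)\}}{\sigma_g}.
$$
The delta method gives $Z_n\to_dN(0,1)$. Let $P_n\in\mathcal L_1$ be the law of $e^\top O\xi$, conditionally on the data and $O$.

**Lemma C.1 (Coverage event).** *Under Assumption 2.1, for any data-selected rates and any rule for choosing $O$, the event $g(\theta^\lambda)\in\mathcal I_n$ has the form*
$$
-a(P_n)+o_p(1)\le Z_n\le b(P_n)+o_p(1).
$$

*Proof.* For each fixed $M$, continuous differentiability of $g$ and Assumption 2.1(ii) show that
$$
\sqrt{s_n}\{g(\theta_{\rm calib})-g(\tilde\theta_n)\}/\sigma_g-e^\top O\xi\to_p0,
$$
uniformly over $\|\xi\|\le M$ and orthogonal $O$. The conditional probability of $\|\xi\|>M$ is at most $p/M^2$ at every rate. Hence the Lévy distance between the conditional law of the first term and $P_n$ tends to zero in probability. The quantile functions of the compact class $\mathcal L_1$ are equicontinuous at $t$ and $1-t$, so the corresponding quantiles differ by $o_p(1)$. ∎

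### C.2 Proof of Theorem 3.4

Part (i) follows from Lemma C.1 and the bounds $a(P_n),b(P_n)\ge a^\ast$.

For (ii), Proposition 3.1 shows that every subsequence has a further subsequence along which $P_n$ converges in probability to a nonrandom $P\in\mathcal L_1$. Along it, $C_n\to\mathcal C(P)\ge c^\ast$.

For (iii), every $P\in\mathcal L_1$ is the marginal in direction $O^\top e$ of some $\nu\in\mathcal L_p$, obtained by adjoining independent standard normal coordinates. Proposition 3.2 then gives deterministic rates with $C_n\to\mathcal C(P)$. A minimizing $P$ attains $c^\ast$.

In the same way, choose deterministic rates $\eta_n^-$ and $\eta_n^+$ whose limiting marginals satisfy $a(P^-)=a^\ast$ and $b(P^+)=a^\ast$. Use $\eta_n^-$ when $g(\bar y)>g(0)$ and $\eta_n^+$ otherwise. The first event is $Z_n<0$. With $Z\sim N(0,1)$, it follows that
$$
C_n\to P(-a^\ast\le Z<0)+P(0\le Z\le a^\ast)=2\Phi(a^\ast)-1 .\qquad∎
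$$

### C.3 Proof of Theorem 4.1

It suffices to consider large $p$. Below, $K$ denotes a constant that depends at most on $\alpha$ and may change between lines.

Let $X\sim\nu\in\mathcal L_p$, and let $\omega$ be uniform on the unit sphere and independent of $X$. Given $\omega$, write $\nu_\omega$, $F_\omega$ and $f_\omega$ for the law, distribution function and density of $\omega^\top X$. Put $d_\omega=\sup_x|F_\omega(x)-\Phi(x)|$. We use the following published bounds, which are uniform over $\mathcal L_p$.

- Bobkov et al. (2020) prove that $\mathbb E\,d_\omega\le KC_P(\log p)/p$ for a centered isotropic law with Poincaré constant $C_P$. Klartag (2023) proves that $C_P\le K\log p$ on $\mathcal L_p$. Hence
$$
\mathbb E\,d_\omega\le\delta_p:=K(\log p)^2/p. \tag{C.1}
$$

- Klartag (2007) proves the following for an absolute constant $\kappa>0$ and large $p$. Outside a set of directions of probability at most $Ke^{-p^\kappa}$,
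$$
|f_\omega(x)/\varphi(x)-1|\le Kp^{-\kappa}\qquad(|x|\le p^\kappa). \tag{C.2}
$$
In addition,
$$
P\{|\,\|X\|/\sqrt p-1|\ge p^{-\kappa}\}\le Ke^{-p^\kappa}. \tag{C.3}
$$

The density of $\sqrt p\,\omega_1$ is proportional to $(1-x^2/p)_+^{(p-3)/2}$. By Stirling's formula, it equals
$$
\varphi(x)\{1-(x^4-6x^2+3)/(4p)+O(p^{-2})\}
$$
uniformly on compact sets. Integrating from zero gives, again uniformly on compact sets,
$$
H_p(x):=P(\sqrt p\,\omega_1>x)=\bar\Phi(x)-\frac{(x^3-3x)\varphi(x)}{4p}+O(p^{-2}). \tag{C.4}
$$

*Part (i).* Apply Proposition 3.2 with $\nu$ uniform on the ball of radius $\sqrt{p+2}$. Every unit marginal of $\nu$ has survival function $H_{p+2}$. Convergence in total variation controls all marginals simultaneously. Thus, however $O$ is chosen, $a(P_n)$ and $b(P_n)$ converge in probability to the number $b$ with $H_{p+2}(b)=t$. By (C.4), $b=z+O(1/p)$, and
$$
\lim_nC_n=1-2\bar\Phi(b)=1-\alpha-k_\alpha/p+O(p^{-2}).
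$$

*Part (ii).* The direction $\omega=O^\top e$ is uniform and independent of the data. By Proposition 3.1 and Lemma C.1, every subsequential limit of $C_n$ equals
$$
\mathbb E\,\mathcal C(\nu_\omega)=2\,\mathbb E\,\Phi(b_\omega)-1,\qquad b_\omega=b(\nu_\omega),
$$
for some $\nu\in\mathcal L_p$. Here we used $a(\nu_\omega)=b(\nu_{-\omega})$.

On the directions satisfying (C.2), we have $|b_\omega-z|\le1$ for large $p$. Since $F_\omega(b_\omega)=\Phi(z)$,
$$
\Phi(z)-F_\omega(z)=\int_z^{b_\omega}f_\omega=\{1+O(p^{-\kappa})\}\{\Phi(b_\omega)-\Phi(z)\},
$$
and $|\Phi(b_\omega)-\Phi(z)|\le d_\omega$. Taking expectations and using (C.1), we obtain, uniformly in $\nu$,
$$
\mathbb E\,\Phi(b_\omega)=1-2t+P(\omega^\top X>z)+o(1/p). \tag{C.5}
$$

Put $W=\|X\|^2/p$ and $h(w)=H_p(z/\sqrt w)$. Then $P(\omega^\top X>z)=\mathbb E\,h(W)$ and $\mathbb EW=1$. The function $h$ vanishes for $w\le z^2/p$. For larger $w$,
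$$
\frac{d}{dw}\log h'(w)=-\frac3{2w}+\frac{(p-3)z^2}{2w(pw-z^2)}=\frac{p(z^2-3w)}{2w(pw-z^2)} .
$$
Thus $h$ is convex on $[0,z^2/3]$, an interval with $1$ in its interior. Since $h\ge0$ and $h'(1)$ is bounded in $p$,
$$
h(w)\ge h(1)+h'(1)(w-1)-Kw\mathbf 1\{w>z^2/3\}\qquad(w\ge0).
$$
The last term has expectation $o(1/p)$ at $w=W$, by (C.3), the bound $\mathbb EW^2\le K$ and the Cauchy–Schwarz inequality. Hence (C.4) gives
$$
P(\omega^\top X>z)\ge H_p(z)-o(1/p)=t-\frac{k_\alpha}{2p}-o(1/p).
$$
Substitution in (C.5) yields $\mathbb E\,\mathcal C(\nu_\omega)\ge1-\alpha-k_\alpha/p-o(1/p)$, uniformly in $\nu$.

*Part (iii).* Conditionally on the data, apply (C.1) to $\nu=\mathsf S(\Pi_n^{\eta_n})$. The numbers $\Phi\{-a(P_n)\}$ and $\Phi\{b(P_n)\}$ lie within $d_\omega$ of $t$ and $1-t$, respectively.

Let $D_n$ be the distance from $\Phi(Z_n)$ to $\{t,1-t\}$. By Lemma C.1, outside an event of vanishing probability, the coverage event can differ from $\{|Z_n|\le z\}$ only if $D_n\le d_\omega+\delta_p$. Markov's inequality bounds the conditional probability of this event by $\min(1,2\delta_p/D_n)$. Since $\Phi(Z_n)$ is asymptotically uniform,
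$$
\limsup_n|C_n-(1-\alpha)|\le4\int_0^1\min(1,2\delta_p/y)\,dy\le\frac{K(\log p)^3}p .\qquad∎
$$
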